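# Bounding and Identifying the Block Bias of a Lyapunov Exponent Estimate From Its Block Error

Claude

*Autonomous unpublished manuscript*

A Lyapunov exponent computed from a block of $M$ Jacobians misses its target by a random block error, which shows in the scatter between blocks, and by a block bias, which all blocks share. We ask what the first reveals about the second. For stationary ergodic products of $d\times d$ matrices with a finite exponent, a mean absolute block error of order $M^{-\alpha}$, $0<\alpha<1$, forces a bias of at most that order. No mixing, irreducibility, or spectral gap is needed, and for fixed $\alpha$ the best constant grows like $d^2$. If the rescaled block errors also converge jointly to a continuous random field, then one realization of that field determines the upper limit of $M^\alpha$ times the bias exactly. A mean-zero Gaussian limit forces this upper limit to be 0. For polynomial autoregressions with bounded states, a bounded noise density, and uniform ergodicity, we prove the block error rate conjectured by McCaffrey, Ellner, Gallant, and Nychka, and also their bias rate when the dominant exponent is simple.

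KEY WORDS: Block length; Chaos; Dynamical systems; Nonlinear autoregression; Products of random matrices; Subadditive processes.

## 1. INTRODUCTION

Statistical tests for chaos turn on the sign of the dominant Lyapunov exponent $\lambda$. Consider the autoregression

$$x_t=f(x_{t-1},\ldots,x_{t-d})+\sigma e_t \tag{1.1}$$

with iid errors, and let $\mathbf J_t$ be the Jacobian of its state-space form at $\mathbf X_t=(x_t,\ldots,x_{t-d+1})'$. Even if $f$ were known, a block of $M$ states would yield only

$$\lambda_M=M^{-1}\log\|\mathbf J_{M-1}\cdots\mathbf J_0\|.$$

McCaffrey, Ellner, Gallant, and Nychka (1992), hereafter MEGN, split $\lambda_M-\lambda$ into the *block error* $\lambda_M-E\lambda_M$ and the *block bias* $b(M)=E\lambda_M-\lambda$. Their Conjectures 3.2 and 3.3 propose a separate rate for each:

$$b(M)=O(1/M), \tag{1.2}$$

$$\operatorname{Std\,Dev}(\lambda_M)=O(M^{-1/2}). \tag{1.3}$$

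The bias is the more troubling term. It is never negative, so it favors a finding of chaos, and averaging over blocks does not reduce it. This leads to our question. Can the blocks agree closely with one another, at every block length, and still be substantially wrong? If they cannot, can the bias be recovered from the way in which they disagree?

Subadditivity alone gives no such protection. Adding $(t-s)^{.9}$ to a subadditive process indexed by blocks $[s,t)$ preserves subadditivity, the growth rate, and every block error, yet it raises the bias by $M^{-.1}$. We show that matrices of a fixed size cannot behave in this way. Their block errors bound the bias, and under an invariance principle they determine its leading constant.

Section 2 sets out the notation. Section 3 reviews earlier methods and states the general results, and Section 4 applies them to (1.1). Section 5 gives examples that show sharpness, and Section 6 discusses limitations. The theorems are proved in the appendixes.

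## 2. BLOCK BIAS AND BLOCK ERROR FOR STATIONARY SYSTEMS

We use the Euclidean operator norm; another norm changes $\lambda_M$ by $O(1/M)$. For integers $s<t$ put

$$\mathbf T(s,t)=\mathbf J_{t-1}\cdots\mathbf J_s,\qquad L(s,t)=\log\|\mathbf T(s,t)\|,\qquad \xi(s,t)=L(s,t)-EL(s,t).$$

*Assumption 1.* The real $d\times d$ matrices $\{\mathbf J_t\}_{t\in\mathbb Z}$ are stationary and ergodic, $E\log^+\|\mathbf J_0\|<\infty$, and $\lambda=\lim\lambda_M>-\infty$.

The limit exists with probability 1 and equals $\inf_M E\lambda_M$ (Furstenberg and Kesten 1960). The matrices may be singular and need not come from (1.1). We measure the block error by

$$\nu(M)=E|\lambda_M-E\lambda_M|\le \operatorname{Std\,Dev}(\lambda_M).$$

The sequence $B(n)=nb(n)$ is nonnegative, subadditive, and $o(n)$, and

$$L(s,t)=\lambda(t-s)+B(t-s)+\xi(s,t).$$

Write $\|\wedge^2\mathbf T\|$ for the product of the two largest singular values of $\mathbf T$, taken to be 0 if $d=1$. Define $\lambda_2\in[-\infty,\lambda]$ by $\lambda+\lambda_2=\lim n^{-1}\log\|\wedge^2\mathbf T(0,n)\|$. The dominant exponent is *simple* if $\lambda_2<\lambda$. The $L^p$ norm of a random variable is written $\|\cdot\|_p$.

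## 3. RELATING THE BLOCK BIAS TO THE BLOCK ERROR

### 3.1 Methods for Bounding the Block Bias

Earlier results on the bias are of two kinds. The first kind uses the structure of the matrix process. Examples are positivity with mixing (Heyde 1985) and irreducibility conditions on invertible matrices driven by a Markov chain (Bougerol 1988). For invertible $2\times2$ matrices with equal exponents, Tall and Viana (2020) treated independent products and Tall (2026) treated finite-state Markov products. The latter obtains $b(M)=O(M^{-1/2})$ by classifying the possible algebraic forms.

The second kind passes from concentration to bias, as we do. For matrices the standard tool is the avalanche principle of Goldstein and Schlag (2001), extended to general $d$ by Schlag (2013) and Duarte and Klein (2016). It gives rates as good as $O(1/M)$ from large deviation estimates and a gap between exponents. Schlag (2013, sec. 3) shows by example that the principle fails when the largest singular value is repeated. In first-passage percolation, Alexander (1997) derived bias bounds from concentration, using independence and losing a logarithm.

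Our bound needs neither a gap nor independence, and it uses only a first moment. It rests on the fact that products over blocks with a common time point all factor through $\mathbb R^d$. This is a quantitative form of the principle that rank bounds tropical rank (Develin, Santos, and Sturmfels 2005). We know of no earlier result that identifies the bias from the errors.

### 3.2 A General Bound

*Theorem 3.1.* Let Assumption 1 hold, and let $v$ be a nondecreasing function on $[1,\infty)$ with $n\nu(n)\le v(n)$ for all integers $n\geq1$. Then for every $M\ge1$,

$$Mb(M)\le 4d\,b(1)+C_0d^2\left\{1+\log M+\int_1^\infty\min(M,y)\frac{v(y)}{y^2}\,dy\right\}, \tag{3.1}$$

where $C_0$ is an absolute constant. In particular, for $0<\alpha<1$,

$$\limsup_{M\to\infty}M^\alpha b(M)\le\frac{C_0d^2}{\alpha(1-\alpha)}\,\limsup_{M\to\infty}M^\alpha\nu(M). \tag{3.2}$$

The proof is in Appendix A. Thus (1.3) alone implies $E|\lambda_M-\lambda|=O(M^{-1/2})$. Section 5.1 shows that the bias can have this order. Section 5.2 shows that the factor $d^2$ in (3.2) has the right order for each $\alpha$.

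### 3.3 Identifying the Bias

We next suppose that the block errors have a joint limit law. Nothing is assumed about the bias.

*Assumption 2.* For some $0<\alpha<1$, $\nu(M)=O(M^{-\alpha})$. With $H=1-\alpha$, the finite-dimensional distributions of $x^{-H}\xi(\lfloor xs\rfloor,\lfloor xt\rfloor)$ converge, as the real number $x\to\infty$, to those of a random field $Z(s,t)$ with continuous sample paths on $\{s<t\}$.

*Theorem 3.2.* Under Assumptions 1 and 2, let $b^*=\limsup M^\alpha b(M)$. With probability 1 there is an open dense subset of $\{s<t\}$, each point of which has a neighborhood on which

$$Z(s,t)=p(s)+q(t)-b^*(t-s)^H \tag{3.3}$$

for some functions $p$ and $q$. No other constant has this property. Moreover,

$$\frac1{\log N}\sum_{M\le N}\frac{|M^\alpha b(M)-b^*|}{M}\to0\quad\text{as }N\to\infty. \tag{3.4}$$

The proof is in Appendix B. To interpret (3.3), arrange the block errors in a two-way table, with rows for starting times and columns for ending times. The interaction of a function $Y$ at $s<s'<t<t'$ is

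$$\square Y=Y(s,t)+Y(s',t')-Y(s,t')-Y(s',t).$$

Strict concavity gives $\square(t-s)^H>0$. By the theorem, the ratio $-\square Z/\square(t-s)^H$ equals $b^*$ on all sufficiently small rectangles around the points of an open dense set. Hence a single realization of $Z$ determines $b^*$. Two systems with the same limiting error law have the same $b^*$, even if their dimensions differ.

*Corollary 3.1.* Under Assumptions 1 and 2, if $Z$ is a mean-zero Gaussian field, then $b(M)=o(M^{-\alpha})$, and $M^\alpha(\lambda_M-\lambda)$ converges in distribution to $Z(0,1)$.

*Proof.* By Theorem 3.2, for some rational $s<s'<t<t'$ the variable $\square Z$ has an atom at $-b^*\square(t-s)^H$. A mean-zero normal variable can have an atom only at 0, so $b^*=0$. ∎

Under Assumption 2, therefore, a bias of the same order as the error is incompatible with mean-zero joint normality of the errors in the limit.

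### 3.4 Systems With a Simple Dominant Exponent

With a quantitative gap, the bias is of smaller order than the error. The next result is a moment version of the avalanche argument. It shows how close (1.3) comes to implying (1.2).

*Theorem 3.3.* Let Assumption 1 hold. Suppose that for some $p>1$, $\alpha>0$, and $\gamma>0$,

$$\|\lambda_M-E\lambda_M\|_p=O(M^{-\alpha}),\qquad P\{\|\wedge^2\mathbf T(0,M)\|>e^{(2\lambda-\gamma)M}\}=O(M^{-p\alpha}). \tag{3.5}$$

Then $b(M)$ is $O(M^{-p\alpha})$ if $p\alpha<1$, $O(M^{-1}\log M)$ if $p\alpha=1$, and $O(M^{-1})$ if $p\alpha>1$.

The proof is in Appendix A. The second condition in (3.5) is automatic when $d=2$, $|\det\mathbf J_t|\le1$, and $\lambda>0$, as for a chaotic Hénon system with or without noise. For such systems (1.3) implies (1.2) up to a logarithm, and the $L^p$ version of (1.3) for any $p>2$ implies (1.2) itself. Section 5.3 shows that the logarithm cannot be removed from Theorem 3.3.

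## 4. NOISY POLYNOMIAL SYSTEMS

We now verify the moment conditions for a class of models (1.1).

*Assumption 3.* The function $f$ is a polynomial, and $\sigma e_t$ has a density bounded by $D$. The stationary chain $\{\mathbf X_t\}$ lives on an absorbing set $Q\subset[-R,R]^d$. For some integer $q$, the $q$-step transition laws from any two points of $Q$ are within total variation distance $1/2$.

The last condition is uniform ergodicity. The Jacobians may be singular, and no irreducibility condition is placed on their products.

*Theorem 4.1.* For the Jacobians of (1.1), under Assumptions 1 and 3:

(a) $\|\lambda_M-E\lambda_M\|_p=O(M^{-1/2})$ for every $p<\infty$, so (1.3) holds.

(b) $b(M)=O(M^{-1/2})$.

(c) If the dominant exponent is simple, then (1.2) holds.

The proof is in Appendix C.

## 5. EXAMPLES

### 5.1 A Chaotic Autoregression With Bias of Order $M^{-1/2}$

Independent diagonal matrices with equal exponents are a familiar source of slow convergence. They occur within (1.1). Let

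$$x_t=(A/2\pi)\sin(2\pi x_{t-2})+e_t,\qquad A>2,$$

with $e_t$ uniform on $[0,1]$. The fractional parts of the $x_t$ are iid uniform. The Jacobian has rows $(0,c_t)$ and $(1,0)$, where $c_t=A\cos(2\pi x_{t-1})$. The variables $\log|c_t|$ are iid with mean $\log(A/2)$ and variance $\pi^2/12$.

Here $L(s,t)$ is the larger of the sums of $\log|c_k|$ over the even and over the odd $k\in[s,t)$. So $\lambda=\frac12\log(A/2)>0$, (1.3) holds, and the central limit theorem gives

$$b(M)\sim\sqrt{\pi/(24M)}.$$

Thus (1.2) is false in general. Assumption 2 holds with

$$Z(s,t)=\frac{\pi}{\sqrt{24}}\max_{i=1,2}\{W_i(t)-W_i(s)\}-\sqrt{\pi/24}\,(t-s)^{1/2},$$

where $W_1$ and $W_2$ are independent Brownian motions. The form (3.3) is visible wherever the two increments differ.

### 5.2 Dependence on the Dimension

Fix $d\ge3$ and $0<\alpha<1$, and put $H=1-\alpha$. Choose positive $P_1<P_2<\cdots$ with $P_{k+1}/P_k\to\infty$ and with $1,1/P_1,1/P_2,\ldots$ rationally independent. For independent uniform phases $\theta_k$, let

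$$z(s,t)=\sum_kP_k^He^{i\theta_k}\left(e^{2\pi it/P_k}-e^{2\pi is/P_k}\right).$$

Let $\mathbf J_t$ be diagonal with entries $\exp\operatorname{Re}\{e^{2\pi ij/d}z(t,t+1)\}$, $1\le j\le d$. This sequence is bounded, stationary, and ergodic, and

$$\cos(\pi/d)\,|z(0,n)|\le L(0,n)\le|z(0,n)|.$$

The $k$th term of $z(0,n)$ has the nonrandom modulus

$$2P_k^H|\sin(\pi n/P_k)|\le2\pi n^H\min\{(P_k/n)^H,(n/P_k)^\alpha\}.$$

Apart from the term with $\log P_k$ nearest to $\log n$, these moduli sum to $o(n^H)$. Hence $\lambda=0$. Because $1-\cos(\pi/d)\le\pi^2/(2d^2)$, the variable $L(0,n)$ lies in a nonrandom interval of length $(\pi^3/d^2+o(1))n^H$. At $n=\lfloor P_k/2\rfloor$ it is at least $(1+o(1))n^H$. Therefore

$$\limsup M^\alpha b(M)\ge1,\qquad \limsup M^\alpha\nu(M)\le\pi^3/(2d^2)<16/d^2.$$

### 5.3 The Logarithm in Theorem 3.3

Let $\{y_t\}$ be the stationary renewal sequence whose independent cycles consist of $K$ values $-1$ followed by $3K$ values $+1$, where $P(K\ge k)=k^{-2}$ for $k\ge1$. Put

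$$\mathbf J_t=\begin{pmatrix}e^{y_t}&1\\0&e^{-y_t}\end{pmatrix},\qquad S_n=\sum_{t=0}^{n-1}y_t,\qquad U_n=\log\sum_{k=0}^ne^{-2S_k}.$$

Multiplying out gives $L(0,n)=S_n+U_n+O(1)$, with $0\le U_n\le3n$.

Let $K_t$ be the value of $K$ for the cycle containing $t$, so that $P(K_t>u)=O(1/u)$. Every complete cycle has average $1/2$. Hence $S_n-n/2=G_n-G_0$ with $-3K_t/2\le G_t\le0$. It follows that

$$|S_n-n/2|\le\tfrac32\min(n,K_0+K_n),\qquad U_n\le 1+V,$$

where $V=\sup_{k\ge0}(3K_k-k/2)$. In this supremum only $k=0$ and the starting times of cycles matter, so

$$P(V>u)\le P(3K_0>u)+\sum_{k\ge1}P(3K>u+k/2)=O(1/u).$$

Thus $S_n-n/2$ and $U_n$ have second moments $O(n)$, and $EU_n=O(\log n)$. So $\lambda=1/2$, and because $\det\mathbf J_t=1$, (3.5) holds with $p=2$ and $\alpha=1/2$.

In the other direction, for $1\le k\le n$,

$$P(U_n\ge2k)\ge P(y_0=\cdots=y_{k-1}=-1)=\frac{\sum_{j\ge k}j^{-2}}{4EK}\ge\frac1{4kEK}.$$

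Summing over $k$ shows that $b(M)$ has exact order $M^{-1}\log M$.

## 6. DISCUSSION

MEGN expected that the block bias would tend to dominate the total error of an estimate averaged over blocks. Averaging can bring this about, because it reduces only the block error. For a single block, Theorem 3.1 shows that any rate $M^{-\alpha}$ with $\alpha<1$ for the error is also a rate for the bias. Corollary 3.1 gives a condition, stated entirely in terms of the errors, under which normal confidence intervals are correctly centered in the limit.

Several limitations remain. Our results concern the true Jacobians, and the error from estimating $f$ must be handled separately (Whang and Linton 1999; Shintani and Linton 2004). The value of $C_0$ that we obtain is far too large for numerical use. Theorem 3.2 identifies $b^*$ but gives no rate for estimating it. It also asserts convergence of $M^\alpha b(M)$ only in the logarithmic mean, not along all $M$. Finally, the examples in Sections 5.2 and 5.3 establish sharpness among stationary matrix sequences; we have not realized them within (1.1).

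## APPENDIX A: PROOFS OF THEOREMS 3.1 AND 3.3

*Lemma A.1.* Let $s_i,t_i$, $0\le i\le d$, be integers with $\max s_i<\min t_i$. There is a singular matrix $(a_{ij})_{i,j=0}^d$ with $a_{ii}=\|\mathbf T(s_i,t_i)\|$ and $|a_{ij}|\le\|\mathbf T(s_i,t_j)\|$.

*Proof.* Choose unit vectors with $v_i'\mathbf T(s_i,t_i)u_i=\|\mathbf T(s_i,t_i)\|$, and set $a_{ij}=v_j'\mathbf T(s_i,t_j)u_i$. Let $r=\max s_i$ and $\mathbf T(r,r)=\mathbf I$. Then $a_{ij}$ is the inner product of $\mathbf T(s_i,r)u_i$ and $\mathbf T(r,t_j)'v_j$ in $\mathbb R^d$. So the rank is at most $d$. ∎

Fix an integer $r\ge1$. For $n\ge2r$ put $h=\lfloor n/(2r)\rfloor$, so that $n/(4r)\le h\le n/(2r)$. Say that $B$ has an *$\eta$-peak* at $n$ if, for some real $\mu$,

$$B(n+jh)\le B(n)+\mu j-\eta j^2\quad\text{for all integers }|j|\le r. \tag{A.1}$$

*Lemma A.2.* Let $w$ be positive and monotone on $[1,\infty)$, and let $\eta_n=\inf_{[n/2,3n/2]}w$. Let $n_0\ge2r$, and suppose that $B$ has no $\eta_n$-peak at any $n\ge n_0$. Then for all $M$,

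$$B(M)\le\max_{n<n_0}B(n)+72r^2\int_1^\infty\min(M,y)\frac{w(y)}{y^2}\,dy.$$

*Proof.* Call the last term $\psi(M)$; we may assume it is finite. For almost every $y>1$, $\psi''(y)=-72r^2w(y)/y^2$. On $[n/2,3n/2]$ this is at most $-32r^2\eta_n/n^2\le-2\eta_n/h^2$. Hence

$$\psi(n+jh)\le\psi(n)+\psi'(n)hj-\eta_nj^2,\qquad |j|\le r.$$

Let $\epsilon>0$. Because $B(n)=o(n)$ and $\psi\ge0$, the sequence $B(n)-\psi(n)-\epsilon n$ attains its maximum. A maximum at $n\ge n_0$ would give (A.1) with $\eta=\eta_n$. So the maximum occurs at some $n<n_0$ and is at most $\max_{n<n_0}B(n)$. Let $\epsilon\to0$. ∎

*Proof of Theorem 3.1.* Take $r=2d$, $n_0=4d$, and $w(y)=13\{1+v(3y)\}$. Suppose that (A.1) holds at some $n\ge n_0$ with $\eta=\eta_n=13(1+\bar v)$, where $\bar v=v(3n/2)$.

Put $s_i=ih$ and $t_i=n+ih$ for $0\le i\le2d$. Each $\xi_{ij}=\xi(s_i,t_j)$ has mean 0, so its positive and negative parts have means at most $\bar v/2$. Call $i$ *good* if

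$$\xi_{ii}\ge-\eta/3\quad\text{and}\quad \xi_{ij}\le\eta(j-i)^2/3\ \text{ for all }j\ne i.$$

By Markov's inequality, $i$ fails to be good with probability at most

$$\frac{3\bar v}{2\eta}\left(1+\frac{\pi^2}3\right)<\frac12.$$

The expected number of good indexes exceeds $d$. So with positive probability there are $d+1$ of them.

Put $\mu'=\mu+\lambda h$. For good $i$ and $j\ne i$, (A.1) gives

$$L(s_i,t_j)-\mu'(j-i)\le L(s_i,t_i)-\eta(j-i)^2/3.$$

Apply Lemma A.1 to $d+1$ good indexes. Because $2\sum_{k\ge1}e^{-13k^2/3}<1$, the matrix $(a_{ij}e^{-\mu'(j-i)})$ is strictly diagonally dominant and hence nonsingular. But it is similar to the singular matrix $(a_{ij})$, a contradiction.

Lemma A.2 now applies. We have $B(n)\le nb(1)$ and $\int_1^\infty\min(M,y)y^{-2}dy=1+\log M$. Also, replacing $v(y)$ by $v(3y)$ increases the integral in (3.1) by a factor of at most 3. This proves (3.1) with $C_0=72\cdot4\cdot13\cdot3$.

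For (3.2), let $K>\limsup M^\alpha\nu(M)$, and take $v(y)=Ky^{1-\alpha}+K'$ with $K'$ large. Then use

$$\int_0^\infty\min(M,y)y^{-1-\alpha}dy=\frac{M^{1-\alpha}}{\alpha(1-\alpha)}.\qquad∎$$

*Proof of Theorem 3.3.* Any three $d\times d$ matrices satisfy

$$\|\mathbf A_3\mathbf A_2\|\,\|\mathbf A_2\mathbf A_1\|\le\|\mathbf A_3\mathbf A_2\mathbf A_1\|\,\|\mathbf A_2\|+\|\mathbf A_3\|\,\|\wedge^2\mathbf A_2\|\,\|\mathbf A_1\|. \tag{A.2}$$

To see this, choose unit vectors with $v'\mathbf A_3\mathbf A_2y=\|\mathbf A_3\mathbf A_2\|$ and $x'\mathbf A_2\mathbf A_1u=\|\mathbf A_2\mathbf A_1\|$. The determinant

$$(v'\mathbf A_3\mathbf A_2\mathbf A_1u)(x'\mathbf A_2y)-(v'\mathbf A_3\mathbf A_2y)(x'\mathbf A_2\mathbf A_1u)$$

equals $\langle \mathbf A_3'v\wedge x,(\wedge^2\mathbf A_2)(\mathbf A_1u\wedge y)\rangle$. Its modulus is at most the last term of (A.2), and (A.2) follows.

Take $r=1$ and $h=\lfloor n/2\rfloor$, and let

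$$\Delta=L(0,n)+L(h,n+h)-L(0,n+h)-L(h,n),$$

$$\Gamma=L(0,h)+L(n,n+h)+\log\|\wedge^2\mathbf T(h,n)\|-L(0,n)-L(h,n+h).$$

Applying (A.2) to $\mathbf T(0,h)$, $\mathbf T(h,n)$, and $\mathbf T(n,n+h)$ gives $1\le e^{-\Delta}+e^\Gamma$.

Let $\mathcal G$ be the event that $\log\|\wedge^2\mathbf T(h,n)\|\le(2\lambda-\gamma)(n-h)$ and that each of the four terms $L(s,t)$ in $\Gamma$ is within $\gamma n/16$ of $\lambda(t-s)$. By (3.5), Markov's inequality, and $B(n)=o(n)$, we have $P(\mathcal G^c)=O(n^{-p\alpha})$. On $\mathcal G$ we have $\Gamma\le-\gamma n/4$, so $\Delta\le2e^{-\gamma n/4}$ for large $n$. Hölder's inequality gives

$$P(\mathcal G)E\Delta=E[\Delta;\mathcal G]+E[\Delta-E\Delta;\mathcal G^c]\le2e^{-\gamma n/4}+\|\Delta-E\Delta\|_pP(\mathcal G^c)^{1-1/p}.$$

Hence for large $n$,

$$2B(n)-B(n+h)-B(n-h)=E\Delta\le Cn^{1-p\alpha}.$$

An $\eta$-peak would make the left side at least $2\eta$. So Lemma A.2 applies with $w(y)=C'y^{1-p\alpha}$ and $n_0$ large. Evaluating its integral gives the three rates. ∎

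## APPENDIX B: PROOF OF THEOREM 3.2

A function of the form $p(s)+q(t)$ is called *separable*. For a function $\beta$ of one variable, $Z+\beta$ means $Z(s,t)+\beta(t-s)$. By Assumption 2, $Z(cs,ct)$ has the same law as the field $c^HZ(s,t)$ for every $c>0$.

A *grid* is a set of times $s_0<\cdots<s_d<t_0<\cdots<t_d$. An array $Y(s_i,t_j)$ is *tied* if the maximum of $\sum_iY(s_i,t_{\pi(i)})$ over permutations $\pi$ is attained at least twice. This is a closed condition, and adding a separable function does not affect it.

*Step 1: Limits are tied.* On an integer grid, apply Lemma A.1 to the pairing that maximizes the sum for $L$, and expand the vanishing determinant. It follows that the two largest permutation sums for $L$ differ by at most $\log\{(d+1)!\}$. This difference is a continuous function of the array. Dividing by $x^H$, we conclude that for any grid,

$$\text{if }x^{-H}B(\lfloor xt_j\rfloor-\lfloor xs_i\rfloor)\to\beta_{ij}\text{ along a sequence, then }Z(s_i,t_j)+\beta_{ij}\text{ is tied a.s.} \tag{B.1}$$

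*Step 2: Compactness.* By Theorem 3.1, $0\le B(n)\le Cn^H$. Subadditivity then gives

$$B(l)\le B(k)+C(l-k)^H,\qquad k\le l. \tag{B.2}$$

From any sequence $x\to\infty$, extract a subsequence along which $x^{-H}B(\lfloor xu\rfloor)\to\beta(u)$ for all rational $u>0$. Then $\beta(u')\le\beta(u)+C(u'-u)^H$ for $u<u'$. Consequently the one-sided limits $\beta(u\pm)$ along the rationals exist at every real $u>0$. By (B.2), for any integers $k_x\sim xu$,

$$\beta(u+)\le\liminf x^{-H}B(k_x)\le\limsup x^{-H}B(k_x)\le\beta(u-). \tag{B.3}$$

Suppose that $\beta(u+)<\beta(u-)$. Take the grid $s_i=ih$, $t_j=u+(j-\frac12)h$, and pass to a further subsequence along which the limits $\beta_{ij}$ exist. As $h\to0$, (B.3) shows that $\beta_{ij}\to\beta(u-)$ for $j\le i$ and $\beta_{ij}\to\beta(u+)$ for $j>i$. Also $Z(s_i,t_j)\to Z(0,u)$. Every permutation other than the identity has $\pi(i)>i$ for some $i$. So for small $h$ the identity is the only maximizer with positive probability, contrary to (B.1).

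Therefore $\beta$ extends continuously to $(0,\infty)$, and by (B.3) the convergence is locally uniform. Let $\mathcal B$ be the set of all such limits. It has these properties:

- Every $\beta\in\mathcal B$ satisfies $0\le\beta(u)\le b^*u^H$, and some member has $\beta(1)=b^*$.
- If $\beta\in\mathcal B$ and $c>0$, then $\beta_c(u)=c^{-H}\beta(cu)$ belongs to $\mathcal B$.
- For each $\beta\in\mathcal B$, with probability 1, $Z+\beta$ is tied on every grid. This follows from (B.1) for rational grids and then from continuity.

*Step 3: Local separability.* We use the product Ramsey theorem (Graham, Rothschild, and Spencer 1990, sec. 5.1). It provides $m=m(d)$ such that, whenever the $2\times2$ subtables of an $m\times m$ table are colored with nine colors, some $(d+1)\times(d+1)$ subtable has all its $2\times2$ subtables of one color.

Let $Y$ and $Y'$ be tied on every grid, and take $s_1<\cdots<s_m<t_1<\cdots<t_m$. Color each $2\times2$ subtable by the signs of $\square Y$ and $\square Y'$. If all interactions on a grid are positive, undoing an inversion increases the permutation sum, so the identity is the only maximizer. If all are negative, the reversal is the only maximizer. Thus

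$$\text{every such }m\times m\text{ table has a }2\times2\text{ subtable with }\square Y=\square Y'=0. \tag{B.4}$$

This has two consequences.

(i) *For each $\beta\in\mathcal B$, with probability 1, $Y=Z+\beta$ is locally separable on an open dense set.* Fix an open rectangle in $\{s<t\}$. The $m\times m$ tables within it form an open subset of $\mathbb R^{2m}$. By (B.4) this subset is covered by finitely many relatively closed sets, on each of which one specified interaction vanishes. One of these sets has interior points. Fixing $s'$ and $t'$ there gives

$$Y(s,t)=Y(s,t')+Y(s',t)-Y(s',t')$$

for $(s,t)$ in a smaller open rectangle.

(ii) *For $\beta,\beta'\in\mathcal B$, the set on which $\beta-\beta'$ is locally affine is dense, and fewer than $m$ slopes occur on it.* If $\psi$ is continuous and $\psi(t-s)$ is separable on a rectangle, then $\psi(u+h)+\psi(u-h)=2\psi(u)$ locally, so $\psi$ is locally affine. Density thus follows from (i). Suppose that $\psi=\beta-\beta'$ had distinct slopes $\mu_j$ near points $u_1<\cdots<u_m$. Take $t_j=u_j$ and $s_i=ih$ with $h$ small. Every interaction of $\psi(t-s)$ then has the form $(s'-s)(\mu_j-\mu_{j'})\ne0$. This contradicts (B.4) for $Z+\beta$ and $Z+\beta'$.

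*Step 4: The constant.* Fix $\beta\in\mathcal B$. For each open interval $I\subset(0,\infty)$ with rational endpoints, the set of $c\in[1,2]$ for which $\beta_c-\beta$ is affine on $I$ is closed. By (ii) these sets cover $[1,2]$. By Baire's theorem one of them contains an open interval $I_1$.

Let $g$ be the distribution $u^{2-H}\beta''(u)$, written in the variable $y=\log u$. Then $g(y+\log c)=g(y)$ on $\log I$ for all $c\in I_1$. Differentiating in $c$ shows that $g$ is constant on an interval. Hence on some open interval $I_2$, $\beta(u)$ equals $b_0u^H$ plus an affine function, for a constant $b_0$.

By (i), $Z+b_0u^H$ is almost surely locally separable on an open dense subset of the strip $\{t-s\in I_2\}$. Scaling by all positive rationals extends this to the half-plane $\{s<t\}$. Two different constants cannot both have this property, because $u^H$ is nowhere affine. It remains to show that $b_0=b^*$ and to prove (3.4).

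*Step 5: Convexity.* Let $\beta\in\mathcal B$ be arbitrary, and put $\kappa(u)=\beta(u)-b_0u^H$. Suppose that $\kappa$ exceeds its chord somewhere on an interval $[u_1,u_2]$. For small $\epsilon>0$, the function

$$\kappa(u)-\text{chord}(u)+\epsilon(u-u_1)(u-u_2)$$

has an interior maximum, at $u_0$ say. So for some $\mu$ and all small $|z|$,

$$\kappa(u_0+z)\le\kappa(u_0)+\mu z-\epsilon z^2. \tag{B.5}$$

There are only countably many rational rectangles. By Step 4, on one of them $Z+b_0u^H$ is separable with positive probability. By scaling we obtain such a rectangle whose center $(s,t)$ has $t-s=u_0$. Because $Z+\beta$ is tied on every grid, the nonrandom function $\kappa(t-s)$ is tied on every grid in this rectangle.

On the grid $s_i=s+ih$, $t_j=t+jh$ with $h$ small, however, (B.5) makes the identity the only maximizer. This contradiction shows that $\kappa$ is convex.

*Step 6: Conclusion.* By (i) and Step 4, $\kappa$ is locally affine on an open dense set. Near any point $u$ of that set, and for $c$ sufficiently close to 1, $\beta_c-\beta$ is affine with slope $(c^{1-H}-1)\kappa'(u)$. If $\kappa'$ took $m$ distinct values on the set, then some $c\ne1$ near 1 would contradict (ii).

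So the convex function $\kappa$ is piecewise linear with fewer than $m$ pieces. Because $|\kappa(u)|\le Cu^H$, it tends to 0 at 0 and its last slope is 0. Thus

$$\kappa(u)=-\sum_k a_k\min(u,u_k),\qquad a_k>0,$$

with fewer than $m$ terms, possibly none. Choosing $\beta$ with $\beta(1)=b^*$ gives $b^*\le b_0$. Because $\kappa$ is bounded, $b_0=\lim_{u\to\infty}\beta(u)/u^H\le b^*$. This proves (3.3).

Finally, $\beta\ge0$ gives $a_ku_k\le-\kappa(u_k)\le b^*u_k^H$. So every $\beta\in\mathcal B$ satisfies

$$\int_0^\infty|u^{-H}\beta(u)-b^*|\,\frac{du}u\le K,\qquad K=\frac{mb^*}{\alpha H}.$$

By Step 2, for each fixed $\rho>1$,

$$\limsup_{x\to\infty}\sum_{x<M\le\rho x}\frac{|M^\alpha b(M)-b^*|}M\le K.$$

Summing over $x=\rho^j$ bounds the upper limit in (3.4) by $K/\log\rho$. Let $\rho\to\infty$. ∎

## APPENDIX C: PROOF OF THEOREM 4.1

Let $G(x_1,\ldots,x_n)$ be a nonzero polynomial with values in a finite-dimensional normed space and with degree at most $\ell$ in each variable. Put $g=\log\|G\|$, evaluated along the stationary series. We show that for $p\ge2$,

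$$\|g-Eg\|_p\le C\sqrt n, \tag{C.1}$$

where $C$ depends only on $p$, $\ell$, $d$, and the constants in Assumption 3. We bound martingale differences by coupling, as in Chazottes, Collet, Külske, and Redig (2007). The unboundedness of the logarithm is handled by the Remez inequality of Brudnyi and Ganzburg (1973): a nonzero real polynomial $\Phi$ of degree at most $k$ on a convex body $\mathcal K\subset\mathbb R^r$ satisfies

$$\operatorname{vol}\{y\in \mathcal K:|\Phi(y)|\le\epsilon\max_{\mathcal K}|\Phi|\}\le4r\epsilon^{1/k}\operatorname{vol}(\mathcal K). \tag{C.2}$$

For $I=\{i+1,\ldots,i+r\}$ with $i\ge0$, let $g_I$ be the maximum of $g$ as the coordinates in $I$ range over $[-R,R]^r$. Condition on $\mathbf X_0,\ldots,\mathbf X_i$. The vectors $y=(x_t)_{t\in I}$ and $z=\mathbf X_{i+r+d}$ then have a joint density at most $D^{r+d}$. The marginal density of $z$, evaluated at $z$, is below $\eta$ with probability at most $(2R)^d\eta$. Outside this event, the Markov property shows that the density of $y$ given all the other coordinates is at most $D^{r+d}/\eta$.

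With the other coordinates fixed, $G$ is almost surely a nonzero polynomial in $y$. Compose it with a linear functional of norm 1 that attains $\|G\|$ at a maximizing $y$. This gives a real polynomial $\Phi$ of degree at most $\ell r$ with $|\Phi|\le\|G\|$ and $\max|\Phi|=e^{g_I}$. By (C.2),

$$P(g_I-g>u)\le(2R)^d\eta+4r(2R)^rD^{r+d}\eta^{-1}e^{-u/(\ell r)}.$$

Taking $\eta=e^{-u/(2\ell r)}$ bounds this by $C^re^{-u/(2\ell r)}$, and hence

$$\|g_I-g\|_{2p}\le Cr^2. \tag{C.3}$$

The case $I=\{1,\ldots,n\}$ shows that $g\in L^{2p}$.

Let $\mathcal F_j=\sigma(\mathbf X_0,\ldots,\mathbf X_j)$, with $\mathcal F_{-1}$ trivial. Put $D_j=E(g\mid\mathcal F_j)-E(g\mid\mathcal F_{j-1})$ for $0\le j\le n$. Given $j$, construct a second stationary copy of the chain that agrees with the first before time $j$ and is conditionally independent of it at time $j$. Thereafter couple the copies in stages of $q$ steps. In each stage, given the past, each copy follows the law of the chain and the final states agree with probability at least $1/2$. Once a stage ends in agreement, the copies move together.

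If $g'$ is the value of $g$ on the second copy, then $D_j=E(g-g'\mid\mathcal F_j)$. The number $\tau$ of stages satisfies $P(\tau=k)\le2^{1-k}$. On $\{\tau=k\}$ the arguments of $g$ and $g'$ differ only on $I=[\max(j,1),j+kq]$. So on this event $g_I=g_I'$ and

$$|g-g'|\le(g_I-g)+(g'_I-g').$$

Hölder's inequality and (C.3) give

$$\|D_j\|_p\le\sum_{k\ge1}2C(kq+1)^2\,2^{(1-k)/(2p)}<\infty,$$

uniformly in $j$ and $n$. Burkholder's inequality (Hall and Heyde 1980, thm. 2.10) and Minkowski's inequality give $\|\sum D_j\|_p\le C_p(\sum\|D_j\|_p^2)^{1/2}$. This proves (C.1).

Each $x_t$ enters at most $d$ Jacobians. So $\mathbf T(0,M)$ and $\wedge^2\mathbf T(0,M)$ are polynomials in $M+d-1$ consecutive values, with degrees in each variable bounded independently of $M$. The first is nonzero by Assumption 1. Hence (C.1) gives part (a), and Theorem 3.1 gives part (b).

For part (c), choose $0<\gamma<\lambda-\lambda_2$. By the Furstenberg–Kesten theorem, $M^{-1}E\log\|\wedge^2\mathbf T(0,M)\|\to\lambda+\lambda_2<2\lambda-\gamma$. If $\wedge^2\mathbf T(0,M)$ is the zero polynomial, the probability in (3.5) is 0. Otherwise (C.1) and Markov's inequality bound it by $O(M^{-3/2})$. Theorem 3.3 with $p=3$ and $\alpha=1/2$ completes the proof. ∎

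## REFERENCES

Alexander, K. S. (1997), "Approximation of Subadditive Functions and Convergence Rates in Limiting-Shape Results," *The Annals of Probability*, 25, 30–55.

Bougerol, P. (1988), "Théorèmes Limite pour les Systèmes Linéaires à Coefficients Markoviens," *Probability Theory and Related Fields*, 78, 193–221.

Brudnyi, Yu. A., and Ganzburg, M. I. (1973), "On an Extremal Problem for Polynomials in $n$ Variables," *Mathematics of the USSR–Izvestiya*, 7, 345–356.

Chazottes, J.-R., Collet, P., Külske, C., and Redig, F. (2007), "Concentration Inequalities for Random Fields via Coupling," *Probability Theory and Related Fields*, 137, 201–225.

Develin, M., Santos, F., and Sturmfels, B. (2005), "On the Rank of a Tropical Matrix," in *Combinatorial and Computational Geometry* (MSRI Publications 52), Cambridge, U.K.: Cambridge University Press, pp. 213–242.

Duarte, P., and Klein, S. (2016), *Lyapunov Exponents of Linear Cocycles: Continuity via Large Deviations*, Paris: Atlantis Press.

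Furstenberg, H., and Kesten, H. (1960), "Products of Random Matrices," *The Annals of Mathematical Statistics*, 31, 457–469.

Goldstein, M., and Schlag, W. (2001), "Hölder Continuity of the Integrated Density of States for Quasi-Periodic Schrödinger Equations and Averages of Shifts of Subharmonic Functions," *Annals of Mathematics*, 154, 155–203.

Graham, R. L., Rothschild, B. L., and Spencer, J. H. (1990), *Ramsey Theory* (2nd ed.), New York: John Wiley.

Hall, P., and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, New York: Academic Press.

Heyde, C. C. (1985), "An Asymptotic Representation for Products of Random Matrices," *Stochastic Processes and Their Applications*, 20, 307–314.

McCaffrey, D. F., Ellner, S., Gallant, A. R., and Nychka, D. W. (1992), "Estimating the Lyapunov Exponent of a Chaotic System With Nonparametric Regression," *Journal of the American Statistical Association*, 87, 682–695.

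Schlag, W. (2013), "Regularity and Convergence Rates for the Lyapunov Exponents of Linear Cocycles," *Journal of Modern Dynamics*, 7, 619–637.

Shintani, M., and Linton, O. (2004), "Nonparametric Neural Network Estimation of Lyapunov Exponents and a Direct Test for Chaos," *Journal of Econometrics*, 120, 1–33.

Tall, E. H. Y. (2026), "Log-Hölder Continuity at Zero Lyapunov Gap for Finite State Markov $GL(2)$-Cocycles," arXiv:2608.22157.

Tall, E. H. Y., and Viana, M. (2020), "Moduli of Continuity for the Lyapunov Exponents of Random $GL(2)$-Cocycles," *Transactions of the American Mathematical Society*, 373, 1343–1383.

Whang, Y.-J., and Linton, O. (1999), "The Asymptotic Distribution of Nonparametric Estimates of the Lyapunov Exponent for Stochastic Time Series," *Journal of Econometrics*, 91, 1–42.
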